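\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Network Size Exponents for Robust Location Estimation\\ from Smooth Multi-dimensional Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} Convergence theory for robust estimators of a functional location assumes that the location function is smooth or compositional. We assume instead that the individual images are smooth, and ask how large a network their robust location requires. The images are uniformly $\beta$-H\"older on $[0,1]^d$, $\beta>1$, with bounded pixel densities and a well separated location. The score function is a bounded monotone spline of degree $r$, so that $r=0$ for quantiles and $r=1$ for Huber's loss. We prove that ReLU networks with $s$ nonzero parameters, bounded weights and depth of order $\log^3 s$ have worst-case approximation error $s^{-\gamma/d}$ up to logarithmic factors, where
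\[
\gamma=\min\Big\{\beta,\ \frac{(r+1)d\beta}{\beta+d-1},\ r+1+\frac{(d-1)(\beta-1)}{2\beta}\Big\}.
\]
The best linear space of dimension $s$ has error of order $s^{-\min(\beta,r+1)/d}$, which is polynomially larger when $d\ge2$ and $\beta>r+1$. For $n$ noise-free images on a regular grid of $N$ pixels, the minimax squared risk among estimators in the network class is $n^{-1}+N^{-2\beta/d}+s^{-2\gamma/d}$, up to logarithms in $s$. It is attained by a robust network trained on interpolated images.

\vspace{9pt}\noindent\textit{Key words and phrases:} Functional data analysis; Huber loss; M-estimators; Metric entropy; Quantile surfaces; ReLU networks.
\end{quotation}

\section{Introduction}

We study the complexity of the robust location function of a random field $\xi=\{\xi(x):x\in[0,1]^d\}$. Given a convex loss $\rho$ with score $\psi=\rho'$, this is the function $f$ that solves $\E\psi(\xi(x)-f(x))=0$ at every $x$. The median surface and the Huber surface of a population of images are the main examples. Wang and Cao \cite{WC} estimate such functions by robust deep neural networks (RDNN). They fit quantile surfaces to 2D and 3D brain scans and use the fitted networks to display these surfaces at a finer resolution. Their theory, and their rule for the size of the network, rest on the assumption that $f$ is a composition of H\"older functions.

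For the mean, a smoothness assumption is easy to justify, because an average of uniformly smooth images is equally smooth. A robust location has no such property: the median of three linear functions can have a kink. This raises the question addressed here. \emph{If each image is smooth, how large a network does the robust location of the population need?}

We first recall what is known about location estimation in functional data analysis (FDA). Cai and Yuan \cite{CY} found the minimax rates for the mean of discretely observed curves. Spline M-estimators were studied in \cite{LCB,KV}, and recently in \cite{KNC} for multi-dimensional domains. Least squares networks for functional data were analyzed in \cite{WCS,YY}, and networks for quantile regression in \cite{PTC,SJL}. The robust results among these place their regularity condition on the target, so they do not answer our question.

The closest results come from approximation theory. Mixtures of ridge functions $(\omega\cdot x+b)_+^r$ have $s$-term approximation rate $s^{-1/2-(2r+1)/(2d)}$; see Makovoz \cite{Mak}, Matou\v{s}ek \cite{Mat}, Siegel and Xu \cite{SX} and Siegel \cite{Sie}. This is the limit of our rate as $\beta\to\infty$. In our problem the affine functions are replaced by an infinite-dimensional H\"older ball, and the target is defined implicitly. Attias and Kontorovich \cite{AK} bound the complexity of medians of a fixed number of functions. Their bounds grow with that number, whereas we deal with a whole population. We are not aware of an earlier determination of the complexity of robust locations of H\"older fields.

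We make three contributions, for fields with uniformly $\beta$-H\"older paths, $\beta>1$, bounded marginal densities and a well separated location, and for bounded spline scores of degree $r$. First, we find the exponent $\gamma$ that governs both the metric entropy of the location functions and their approximation by networks with bounded weights and polylogarithmic depth. For quantiles, $\gamma$ is always smaller than $\beta$. For Huber's loss, $\gamma=\beta$ up to an explicit threshold. Second, we show that networks are polynomially more economical than every fixed linear space if $d\ge2$ and $\beta>r+1$. No compositional structure is assumed; the advantage is created by the robust loss. Third, for noise-free images on a grid, we determine the minimax risk among networks of a given size, up to logarithms. The optimal estimator interpolates each image before applying the loss. We show that the pixelwise marginals, on which the usual pooled loss is based, carry less information when $\beta>r+1$.

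Section \ref{s:model} describes the model and the estimators. Section \ref{s:theory} lists the assumptions and states the theorems. Section \ref{s:impl} translates them into network sizes for 2D and 3D data, and Section \ref{s:disc} discusses their scope. All proofs are in the Appendix.

\section{The model and the robust network estimators}\label{s:model}

\subsection{FDA model}

Let $\Omega=[0,1]^d$, $d\ge1$, and let $\xi$ be a random field on $\Omega$ with law $P$. We observe independent and identically distributed (i.i.d.) vectors $(Y_{i1},\ldots,Y_{iN})$, $i=1,\ldots,n$, recorded at distinct common points $X_1,\ldots,X_N$. We use two sampling models.
\begin{description}
\item[(M1)] The points are arbitrary, and $Y_{ij}$ has the same distribution as $\xi(X_j)$. The dependence within a subject is unrestricted.
\item[(M2)] The points form the grid $\{1/m,2/m,\ldots,1\}^d$ with $N=m^d$, and $Y_{ij}=\xi_i(X_j)$ for i.i.d.\ copies $\xi_i$ of $\xi$.
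\end{description}
Model (M1) includes identically distributed measurement errors that are independent of the images. Indeed, adding one copy of the error to a whole path gives the correct marginals and changes none of its derivatives. The target is then the location of the noisy observations. Model (M2) is a special case of (M1) that idealizes images with negligible pixel noise.

\subsection{Robust deep neural network estimators}

Let $\sigma(t)=t_+$, applied coordinatewise. We consider networks
\[
f(x)=W_{L'}\,\sigma\big(\cdots\sigma(W_1\sigma(W_0x+u_0)+u_1)\cdots\big)+u_{L'}.
\]
Let $\cF(L,s)$ consist of those with $L'\le L$ hidden layers, widths at most $s$, at most $s$ nonzero parameters, $\|W_l\|_\infty+\|u_l\|_\infty\le1$ for every $l$ in the maximum-entry norm, and $\|f\|_\infty\le1$. This is the sparse class of \cite{WC}, which follows \cite{SH}, with the architecture left free. The RDNN estimator of \cite{WC} is
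\begin{equation}\label{e:fhat}
\widehat f\in\arg\min_{f\in\cF(L,s)}\frac1{nN}\sum_{i=1}^n\sum_{j=1}^N\rho\big(Y_{ij}-f(X_j)\big).
\end{equation}

Under (M2) we also use a variant. Fix an integer $k<m$, and split the grid on each axis into blocks of between $k+1$ and $2k+1$ consecutive points. Let $\mathcal I_m g$ be the tensor-product Lagrange interpolant of $g$ on each product of blocks, used on the corresponding box of $\Omega$. The function $\mathcal I_m\xi_i$ is computed from the data of subject $i$. Define
\begin{equation}\label{e:ftilde}
\widetilde f\in\arg\min_{f\in\cF(L,s)}\frac1n\sum_{i=1}^n\int_\Omega\rho\big(\mathcal I_m\xi_i(x)-f(x)\big)\,dx .
\end{equation}

\section{Theoretical properties}\label{s:theory}

\subsection{Definitions and notations}

We write $|x|$ for the maximum norm of a vector, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the usual norms on $\Omega$. The empirical norm is given by $\|f\|_N^2=N^{-1}\sum_jf(X_j)^2$. Covering numbers are denoted by $\cN$. For $\beta\ge1$ and $k=\lceil\beta\rceil-1$, put
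\[
|g|_\beta=\max_{1\le|\nu|\le k}\|\partial^\nu g\|_\infty+\max_{|\nu|=k}\sup_{x\ne x'}\frac{|\partial^\nu g(x)-\partial^\nu g(x')|}{|x-x'|^{\beta-k}},
\]
where $|\nu|$ is the order of the multi-index $\nu$ and an empty maximum is zero. We use this $k$ in $\mathcal I_m$. Let
\[
F(x,y)=P\{\xi(x)\le y\},\qquad \Psi(x,y)=\E\,\psi(\xi(x)-y).
\]

\subsection{Assumptions}

Fix $\beta>1$, an integer $r\ge0$, and positive constants $K$ and $a\le A$.
\begin{description}
\item[(B1)] The loss $\rho$ is convex. Its score satisfies $\psi(+\infty)=\tau\in(0,1)$ and
\[
\psi(t)=\tau-1+\sum_{b=1}^Bc_b(t-t_b)_+^r ,
\]
with knots $t_1<\cdots<t_B$ and $c_b\neq0$. Here $t_+^0=\I(t\ge0)$.
\item[(B2)] $|\xi|_\beta\le K$ almost surely.
\item[(B3)] For every $x$, the variable $\xi(x)$ has a density bounded by $A$.
\item[(B4)] There is a function $f_P:\Omega\to[-1,1]$ such that $\Psi(x,f_P(x))=0$ and $|\Psi(x,f_P(x)+t)|\ge a|t|$ for all $x$ and all $|t|\le2$.
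\end{description}

Multiplying $\rho$ by a positive constant changes neither the target nor the estimators. Hence (B1) covers both losses used in \cite{WC}: the check loss has $r=0$ and Huber's loss has $r=1$. Assumption (B2) restricts only derivatives, so $\xi(x)$ need not have any moments. Assumptions (B3) and (B4) play the role of the continuity and identifiability conditions (A5) and (A6) of \cite{WC}. Since $\Psi$ is monotone in $y$, it suffices to verify (B4) for $t$ in a fixed neighborhood of zero, at the cost of a smaller $a$. We assume no smoothness of $f_P$.

For a fixed loss satisfying (B1), let $\cP_\beta$ be the set of laws satisfying (B2)--(B4), and let $\cM_\beta=\{f_P:P\in\cP_\beta\}$. \emph{All lower bounds are for $K\ge K_0$, $A\ge A_0$ and $a\le a_0$}, where these three positive constants depend only on $(\psi,\beta,d)$. The constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(\psi,\beta,d,K,A,a)$.

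\subsection{Approximation of the location function}

Define $\gamma=\min(\gamma_1,\gamma_2,\gamma_3)$ and $\gamma_0=\min(\beta,r+1)$, where
\begin{equation}\label{e:gamma}
\gamma_1=\beta,\qquad\gamma_2=\frac{(r+1)d\beta}{\beta+d-1},\qquad\gamma_3=r+1+\frac{(d-1)(\beta-1)}{2\beta}.
\end{equation}
Then $1\le\gamma_0\le\gamma\le\beta$. The following is our main result.

\begin{theorem}\label{t:main}
Under Assumptions (B1)--(B4), the following statements hold.
\begin{enumerate}
\item[(i)] For all large $s$ and all $L\ge C\log^3s$,
\[
\sup_{P\in\cP_\beta}\ \inf_{f\in\cF(L,s)}\|f-f_P\|_\infty\le Cs^{-\gamma/d}(\log s)^{2+3\gamma/d}.
\]
\item[(ii)] For all $s\ge2$ and $L\ge1$,
\[
\sup_{P\in\cP_\beta}\ \inf_{f\in\cF(L,s)}\|f-f_P\|_2\ge c\,(sL\log s)^{-\gamma/d}.
\]
\item[(iii)] For all small $\epsilon$,
\[
c\epsilon^{-d/\gamma}\le\log\cN(\epsilon,\cM_\beta,\|\cdot\|_2)\le\log\cN(\epsilon,\cM_\beta,\|\cdot\|_\infty)\le C\epsilon^{-d/\gamma}\log^C(1/\epsilon).
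\]
\item[(iv)] If $\cP_\beta$ is restricted to fields with affine paths, the lower bounds in (ii) and (iii) hold with $r+(d+1)/2$ in place of $\gamma$.
\end{enumerate}
\end{theorem}

Each exponent in (\ref{e:gamma}) comes from a different population. For $\gamma_1$, the images are vertical shifts of one smooth function. For $\gamma_2$, the images cross the location function along many thin, nearly parallel stripes, and each stripe can be bent separately. For $\gamma_3$, stripes in many directions are superimposed.

For quantiles, $\gamma=\gamma_2$ if $\beta\le d-1$, and $\gamma=\gamma_3$ if $\beta\ge d-1$. In both cases $\gamma<\beta$. For Huber's loss, $\gamma=\min(\beta,\gamma_3)$. Thus $\gamma=\beta$ exactly when
\begin{equation}\label{e:threshold}
\beta\le\frac{d+3+\sqrt{(d-1)^2+16}}4 .
\end{equation}
The right side is $2$ for curves, about $2.28$ for 2D images and about $2.62$ for 3D images.

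The theorem also limits the composition assumption of \cite{WC}. Their class with index $\theta$ has metric entropy $O(\epsilon^{-2/\theta})$ up to logarithms \cite{SH}, so it can contain $\cM_\beta$ only if $\theta\le2\gamma/d$. Affine images belong to such classes with $\theta$ arbitrarily large. By (iv), a class containing all their median surfaces must nevertheless have $\theta\le1+1/d$.

The next theorem gives the benchmark for splines with fixed knots and for any other basis chosen in advance.

\begin{theorem}\label{t:linear}
Under Assumptions (B1)--(B4), for all large $s$,
\[
\inf_{\dim V\le s}\ \sup_{P\in\cP_\beta}\ \inf_{f\in V}\|f-f_P\|_2\asymp s^{-\gamma_0/d},
\]
where $V$ ranges over the linear subspaces of $L_2(\Omega)$.
\end{theorem}

By (\ref{e:gamma}), $\gamma>\gamma_0$ if and only if $d\ge2$ and $\beta>r+1$. There is no such gap for bounded mean functions, which fill a H\"older ball and have exponent $\beta$ for both kinds of approximation.

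\subsection{Rates of convergence}

\begin{theorem}\label{t:rate}
Assume (B1)--(B4). Let $s$ be large, let $L\ge C\log^3s$, and put $\Delta_s=s^{-2\gamma/d}(\log s)^{4+6\gamma/d}$.
\begin{enumerate}
\item[(i)] Under (M1), $\ \sup_{P\in\cP_\beta}\E\|\widehat f-f_P\|_N^2\le C(n^{-1}+\Delta_s)$.
\item[(ii)] Under (M2), for all large $N$,
\begin{align*}
\sup_{P\in\cP_\beta}\E\|\widetilde f-f_P\|_2^2&\le C\big(n^{-1}+N^{-2\beta/d}+\Delta_s\big),\\
\inf_{\bar f}\sup_{P\in\cP_\beta}\E\|\bar f-f_P\|_2^2&\ge c\big(n^{-1}+N^{-2\beta/d}+(sL\log s)^{-2\gamma/d}\big),
\end{align*}
where $\bar f$ ranges over all estimators with values in $\cF(L,s)$.
\end{enumerate}
\end{theorem}

For $L\asymp\log^3s$, the bounds in (ii) agree up to logarithms in $s$. The pixel term has exponent $\beta$, although $f_P$ need not be $\beta$-H\"older. The population version of the pooled criterion (\ref{e:fhat}) depends on $P$ only through the marginals $F(X_j,\cdot)$, and these do not determine $f_P$ to that accuracy when $\beta>r+1$.

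\begin{theorem}\label{t:pool}
Assume (B1)--(B4), and let the $X_j$ form the grid in (M2). For all large $N$,
\[
\sup\big\{\|f_P-f_{P'}\|_2:\ P,P'\in\cP_\beta\text{ have the same marginal at every }X_j\big\}\asymp N^{-\gamma_0/d}.
\]
\end{theorem}

For splines there is also a finite-sample comparison. The M-type smoothing splines of \cite{KV} and the thin-plate splines of \cite{KNC} lie in a space of dimension $O(N)$ determined by the grid. By Theorem \ref{t:linear}, their worst-case squared risk on $\cP_\beta$ is at least $cN^{-2\gamma_0/d}$, for every $n$ and every value of the penalty parameter. They therefore need at least of order $n^{d/(2\gamma_0)}$ pixels to reach risk $O(n^{-1})$, while $\widetilde f$ needs only of order $n^{d/(2\beta)}$. This does not conflict with \cite{KV,KNC}, where the target is assumed smooth.

\section{Implications for implementation}\label{s:impl}

\subsection{Architecture selection}

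Consider (M2) with $N\ge n^{d/(2\beta)}$ and networks of depth $L\asymp\log^3s$. By Theorem \ref{t:rate}, the size
\[
s=n^{d/(2\gamma)}
\]
is necessary and sufficient, up to logarithms, for worst-case squared risk $O(n^{-1})$. Larger networks do no harm in these bounds. As for the mean \cite{CY}, this is because a common design supplies $n$ observations at every pixel.

\subsection{2D and 3D images}

Table \ref{tab} lists some values of the exponent. For example, for 3D images with $\beta=2$, a quantile surface needs about $n$ network parameters, whereas a fixed basis needs at least of order $n^{3/2}$ elements.

\begin{table}[ht]\centering
\caption{The exponent $e$ for which $n^e$ parameters are necessary and sufficient, up to logarithms, to approximate the target within $n^{-1/2}$.}\label{tab}
\begin{tabular}{ccccccc}\hline\hline
&&Mean&\multicolumn{2}{c}{Huber}&\multicolumn{2}{c}{Quantile}\\
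$d$&$\beta$&either&network&linear&network&linear\\\hline
2&2&$1/2$&$1/2$&$1/2$&$4/5$&$1$\\
2&4&$1/4$&$8/19$&$1/2$&$8/11$&$1$\\
3&2&$3/4$&$3/4$&$3/4$&$1$&$3/2$\\
3&4&$3/8$&$6/11$&$3/4$&$6/7$&$3/2$\\\hline\hline
\end{tabular}
\end{table}

\section{Discussion}\label{s:disc}

We have determined, up to logarithms, how much of the smoothness of a population of images survives in its robust location. The answer depends on the loss only through the degree of its score function, and it explains when a network is preferable to a fixed spline basis.

The results concern global minimizers, and we report no numerical experiments. The lower bounds are worst-case statements built from noise-free fields. They do not apply to the submodel with independent errors of a fixed smooth density, since such errors in effect smooth the score. The term $s^{-2\gamma/d}$ is the cost of representing the answer by a network of polylogarithmic depth, and it is not a lower bound for unrestricted estimators. The exact logarithmic factors remain open.

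\appendix
\section{Proofs}

\subsection{Preliminaries}

By (B1), $d\psi$ is a probability measure on $[t_1,t_B]$, and
\begin{equation}\label{e:Psi}
\Psi(x,y)=\tau-\int F(x,y+t)\,d\psi(t).
\end{equation}
So $\Psi$ is nonincreasing and $A$-Lipschitz in $y$. Together with (B4), this gives, for $|y-f_P(x)|\le2$,
\begin{equation}\label{e:slope}
\Psi(x,y)=-p(x,y)\{y-f_P(x)\},\qquad a\le p(x,y)\le A .
\end{equation}
The operator $\mathcal I_m$ is local and uniformly bounded, and it reproduces polynomials of degree $k$. Taylor's theorem therefore gives
\begin{equation}\label{e:interp}
\|g-\mathcal I_mg\|_\infty\le C|g|_{\beta'}\,m^{-\beta'},\qquad1\le\beta'\le\beta .
\end{equation}

We use two known facts about networks. The product of two numbers in $[0,1]$ can be computed within $2^{-j}$ by a network of bounded width, bounded weights and depth $O(j)$; see \cite[Proposition 3]{Yar} and \cite[Lemma A.2]{SH}. Also, by \cite[Lemma 5]{SH},
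\begin{equation}\label{e:cover}
\log\cN(\epsilon,\cF(L,s),\|\cdot\|_\infty)\le Cs\{L\log s+\log(1/\epsilon)\},\qquad s\ge2,\ \epsilon\le1 .
\end{equation}

\begin{lemma}\label{l:reg}
For $P\in\cP_\beta$, the function $f_P$ is Lipschitz with constant $K_1=dK$, and $|f_P|_{\gamma_0}\le C$.
\end{lemma}

\begin{proof}
Let $\delta=K_1|x-x'|$. Since $\xi(x')\le\xi(x)+\delta$, we have $\Psi(x',f_P(x)+\delta)\le0$. Hence $f_P(x')\le f_P(x)+\delta$. This proves the first claim, and the second if $r=0$.

Let $r\ge1$ and $k'=\lceil\gamma_0\rceil-1$, so that $1\le k'\le\min(r,k)$. By (B3) and dominated convergence, each derivative of $\Psi$ of order at most $k'$ is a linear combination of terms $\E[\psi^{(i)}(\xi(x)-y)\Pi(x)]$. Here $i\le k'$, and $\Pi$ is a product of derivatives of $\xi$ of orders between $1$ and $k'$. By (B2), $\Pi$ is bounded and H\"older of order $\gamma_0-k'$. The function $\psi^{(i)}$ is bounded and of bounded variation, so (B3) gives
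\[
\E\sup_{|t|\le\delta}\big|\psi^{(i)}(\xi(x)-y+t)-\psi^{(i)}(\xi(x)-y)\big|\le C\delta\qquad(\delta>0).
\]
Thus $\Psi$ has bounded $\gamma_0$-H\"older norm in $(x,y)$. Since $\partial_y\Psi(x,f_P(x))\le-a$, implicit differentiation proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(i)}

We first compress the estimating equation near its solution, and then solve it with a network.

Fix $P\in\cP_\beta$ and a large integer $H$. Put $h=2^{-H}$ and $\epsilon=h^\gamma\le h$. A \emph{cell} is a half-open dyadic cube $S\subset[0,1)^d$ of side $h$. Let $x_S$ be its center, and put
\[
y_S=f_P(x_S),\qquad \mathcal B_S=S\times[y_S-K_1h,\ y_S+K_1h].
\]
By Lemma \ref{l:reg}, $\mathcal B_S$ contains the graph of $f_P$ over $S$. Let $\varsigma(t)=t_+^r$ if $r\ge1$, and $\varsigma(t)=\min(1,t_+/\epsilon)$ if $r=0$. Put $\bar\psi(t)=\tau-1+\sum_bc_b\varsigma(t-t_b)$. Then $\psi(t-\epsilon)\le\bar\psi(t)\le\psi(t)$.

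\begin{lemma}\label{l:compress}
There is a function
\begin{equation}\label{e:G}
G(x,y)=\sum_S\I(x\in S)\,G_S(x,y)+\sum_{i=1}^{I}w_i\,\I(x\in Q_i)\,\bar\psi\big(g_i(x)-y\big),\qquad I\le CHh^{-d},
\end{equation}
such that $|G-\Psi|\le CH^2\epsilon$ on every $\mathcal B_S$. Here $|w_i|\le1$, the $Q_i$ are dyadic cubes of side at least $h$, and $G_S$ and $g_i$ are polynomials of degree at most $C$. The coefficients of $G_S$ are bounded by $CH$, and those of $g_i$ by $C$.
\end{lemma}

The proof combines multilevel sampling \cite{Hei} with the idea, used for ridge functions in \cite{Mat,SX,Sie}, of treating polynomial parts exactly and sampling only the remainder.

\begin{proof}
\emph{Step 1: levels.} Put $\ell_j=2^{-j}$ and $\eta_j=\ell_j^\beta$. Let $j_0=\lceil H/\beta\rceil$ and $j_1=\lceil H\gamma/\beta\rceil$. Then $j_0\le j_1\le H$, and
\[
2^{-\beta}h<\eta_{j_0}\le h,\qquad 2^{-\beta}\epsilon<\eta_{j_1}\le\epsilon .
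\]
For a path $g$, let $T_jg$ equal, on each dyadic cube of side $\ell_j$, the Taylor polynomial of $g$ of degree $k$ at the center. Then $|g-T_jg|\le C\eta_j$. For $j_0\le j\le j_1$, set
\[
D_j(g;x,y)=\bar\psi(T_jg(x)-y)-\bar\psi(T_{j-1}g(x)-y).
\]
Here and below, the term containing $T_{j-1}$ is omitted when $j=j_0$. The sum over $j$ telescopes. Since $\psi$ is monotone and $\Psi$ is Lipschitz in $y$,
\begin{equation}\label{e:tele}
\Big|\Psi(x,y)-\sum_{j=j_0}^{j_1}\E D_j(\xi;x,y)\Big|\le C\epsilon .
\end{equation}

\emph{Step 2: polynomial part and remainder.} Fix a cell $S$ and put $w=g(x_S)-y_S$. There is a constant $C_1$ such that $|T_jg(x)-y-w|\le C_1h$ on $\mathcal B_S$ for all $j\ge j_0$. Call $g$ \emph{critical} for $S$ if $|w-t_b|\le(C_1+1)h$ for some $b$. This $b$ is unique for large $H$. By (B3), $\xi$ is critical with probability at most $Ch$.

If $g$ is not critical, then $\bar\psi$ coincides on $[w-C_1h,w+C_1h]$ with one polynomial piece $\pi$ of $\psi$. If $g$ is critical, then $\bar\psi=\pi+c_b\varsigma(\cdot-t_b)$ on this interval, where $\pi$ is the piece to the left of $t_b$. Thus $D_j=\Pi_{j,S}+R_{j,S}$ on $\mathcal B_S$, where
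\begin{align*}
\Pi_{j,S}(g;x,y)&=\pi(T_jg(x)-y)-\pi(T_{j-1}g(x)-y),\\
R_{j,S}(g;x,y)&=\I(g\text{ critical})\,c_b\big\{\varsigma(T_jg(x)-y-t_b)-\varsigma(T_{j-1}g(x)-y-t_b)\big\}.
\end{align*}
If $\pi$ is nonconstant or $g$ is critical, then $|w|\le C$ and hence $\|g\|_\infty\le C$. So $\Pi_{j,S}(g;\cdot)$ is always a polynomial of bounded degree with bounded coefficients.

At each point of $\mathcal B_S$ we have
\begin{equation}\label{e:Mp}
|R_{j,S}|\le CM_j,\quad P(R_{j,S}\ne0)\le Cp_j,\qquad
(M_j,p_j)=\begin{cases}(1,\ \eta_j),&r=0,\\(h^{r-1}\eta_j,\ h),&r\ge1.\end{cases}
\end{equation}
For $j=j_0$ this follows from $\eta_{j_0}\asymp h$. For $j>j_0$ and $r\ge1$, the two arguments of $\varsigma$ are $O(h)$ and differ by $O(\eta_j)$. For $j>j_0$ and $r=0$, the remainder vanishes unless $|g(x)-y-t_b|\le C\eta_j$ for some $b$, and (B3) applies. In all cases $M_jp_j=h^r\eta_j$.

\emph{Step 3: sampling.} If $h^r\eta_j\le\epsilon$, we approximate $\E D_j$ on $\mathcal B_S$ by $\E\Pi_{j,S}$. By (\ref{e:Mp}), the error is at most $C\epsilon$.

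Suppose that $h^r\eta_j>\epsilon$, and let $Q$ be a dyadic cube of side $\ell_j$. Let $\mathcal A_Q$ be the set of paths that are critical for some cell in $Q$. For such a path, $g-f_P$ is within $C\ell_j$ of a knot at the center of $Q$. Hence $q:=P(\mathcal A_Q)\le C\ell_j$. If $q=0$, then $\E D_j=\E\Pi_{j,S}$ for all $S\subset Q$. Otherwise draw
\[
n_j=\lceil\ell_jM_j^2p_j\epsilon^{-2}\rceil
\]
independent paths $g^1,\ldots,g^{n_j}$ from $P(\cdot\mid\mathcal A_Q)$. On $\mathcal B_S$, for $S\subset Q$, approximate $\E D_j$ by
\begin{equation}\label{e:cv}
\Big\{\E\Pi_{j,S}-\frac q{n_j}\sum_i\Pi_{j,S}(g^i;\cdot)\Big\}+\frac q{n_j}\sum_iD_j(g^i;\cdot).
\end{equation}
The expression in braces is one polynomial. The last sum is shared by all cells of $Q$, and it consists of at most $2n_j$ terms of the second kind in (\ref{e:G}).

The error of (\ref{e:cv}) is $n_j^{-1}\sum_iqR_{j,S}(g^i;\cdot)-\E R_{j,S}$. It has mean zero, because $R_{j,S}$ vanishes off $\mathcal A_Q$. The summands are bounded by $C\ell_jM_j$, and their second moment is $q\,\E R_{j,S}^2\le C\ell_jM_j^2p_j$. Let $t\ge1$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ the error at a given point is at most
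\[
C\Big(\frac{t\ell_jM_j^2p_j}{n_j}\Big)^{1/2}+C\frac{t\ell_jM_j}{n_j}\le C\sqrt t\,\epsilon+\frac{Ct\epsilon^2}{M_jp_j}\le Ct\epsilon .
\]
The error is $(C/\epsilon)$-Lipschitz on each $\mathcal B_S$. Take an $\epsilon^2$-net of each of these boxes; there are at most $2^{CH}$ points in total. A union bound with $t$ a large multiple of $H$ shows that some choice of the paths has error at most $CH\epsilon$ on all the boxes. Summing over $j$ and using (\ref{e:tele}) gives $|G-\Psi|\le CH^2\epsilon$.

\emph{Step 4: counting.} Put $u=(d-1)/\beta$. A sampled level contributes at most
\[
2\ell_j^{-d}n_j\le2h^{-d}+2\eta_j^{-u}M_j^2p_j\epsilon^{-2}
\]
terms. For fixed $h$, the quantity $\eta_j^{-u}M_j^2p_j\epsilon^{-2}$ is a multiple of a power of $\eta_j$, and $\epsilon h^{-r}\le\eta_j\le h$. It therefore suffices to bound it by $h^{-d}$ at the two endpoints.
\begin{itemize}
\item At $\eta_j=h$ it equals $h^{2r+1-u-2\gamma}$. This is at most $h^{-d}$ because $2\gamma\le2\gamma_3=d+2r+1-u$.
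\item At the lower endpoint, with $r=0$, it equals $h^{-\gamma(1+u)}$. This is at most $h^{-d}$ because $\gamma\le\gamma_2=d/(1+u)$.
\item At the lower endpoint, with $r\ge1$, it equals $(\epsilon h^{-r})^{-u}h^{-1}\le h^{-\gamma u-1}$. This is at most $h^{-d}$ because $\gamma\le\beta$.
\end{itemize}
There are at most $H$ levels, so $I\le CHh^{-d}$.
\end{proof}

We now build the network. For the moment we allow parameters of size up to $h^{-C}$. Scalars are passed between layers and between blocks in the form $z=\sigma(z)-\sigma(-z)$.

\emph{Computing $G$.} Let $\delta=\epsilon/(4d+2)$. Let $\Omega_\delta$ be the set of points of $\Omega$ whose coordinates all have distance at least $\delta$ from $h\Z$. On $\Omega_\delta$, the indicator of a dyadic cube $\prod_i[\alpha_i,\alpha_i')$ of side at least $h$ equals
\[
\sigma\Big(1-\delta^{-1}\sum_i\{\sigma(\alpha_i-x_i)+\sigma(x_i-\alpha'_i)\}\Big).
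\]
Multiplication by an indicator is exact, since $\iota z=\sigma(z-z_0(1-\iota))-\sigma(-z-z_0(1-\iota))$ for $\iota\in\{0,1\}$ and $|z|\le z_0$. The polynomials in (\ref{e:G}) and the function $\bar\psi$ require a bounded number of products of bounded quantities. So each term of (\ref{e:G}) can be computed on $\Omega_\delta\times[-2,2]$ within $\epsilon h^{d}$, with depth and size $O(H)$. Adding the terms gives a network $G'$ of depth $O(H)$ and size $O(H^2h^{-d})$ such that $|G'-\Psi|\le CH^2\epsilon$ whenever $(x,y)\in\mathcal B_S$ and $x\in\Omega_\delta$.

\emph{Solving the equation.} Let $x\in\Omega_\delta$. Compute $y_0=\sum_Sy_S\I(x\in S)$, and let $y_{t+1}$ be the projection of $y_t+G'(x,y_t)/A$ onto $[y_0-K_1h,y_0+K_1h]$. The projection is a network of bounded size. Since the interval contains $f_P(x)$, (\ref{e:slope}) yields
\[
|y_{t+1}-f_P(x)|\le(1-a/A)\,|y_t-f_P(x)|+CH^2\epsilon .
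\]
After $O(H)$ steps we obtain a network $f_1$ of depth $O(H^2)$ and size $O(H^3h^{-d})$ with $|f_1-f_P|\le CH^2\epsilon$ on $\Omega_\delta$.

\emph{Removing the exceptional set.} We use a median of shifts, as in \cite{LSYZ}. For $x\in\Omega$ and $0\le i\le2d$, put $x^{(i)}=(1-\epsilon)x+2i\delta(1,\ldots,1)$. These points lie in $\Omega$ and are within $\epsilon$ of $x$. In each coordinate they are spaced $2\delta$ apart and span a length $4d\delta\le h-2\delta$. So in each coordinate at most one of them is closer than $\delta$ to $h\Z$, and at least $d+1$ of the points lie in $\Omega_\delta$. By Lemma \ref{l:reg}, the median of the $2d+1$ values $f_1(x^{(i)})$ is within $CH^2\epsilon$ of $f_P(x)$. Taking this median and projecting onto $[-1,1]$ requires a network of bounded size.

\emph{Bounding the weights.} Let $L'=O(H^2)$ be the depth. Let $\Lambda\le h^{-C}$ be a power of two that is at least twice the absolute value of every parameter. Replace $(W_l,u_l)$ by $(W_l/\Lambda,u_l/\Lambda^{l+1})$. All parameters are now at most $1/2$ in absolute value, and the output is divided by $\Lambda^{L'+1}$. A layer with four copies of a nonnegative signal and weights $1/2$ doubles that signal. Applying $O(H^3)$ such layers to the positive and negative parts restores the output.

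The result lies in $\cF(CH^3,CH^3h^{-d})$ and has error at most $CH^2h^\gamma$. Choosing the largest $H$ with $CH^32^{Hd}\le s$ proves (i). \qed

\subsection{Fields with a prescribed location}

Put $T=\max_b|t_b|$ and $\bar t=\int t\,d\psi(t)$. Fix $\varrho\in(0,1]$ such that distinct knots are at least $4\varrho$ apart. Let $U$ be uniform on $[\bar t-\tau R,\bar t+(1-\tau)R]$, where $R$ is fixed so that this interval contains $[-T-5,T+5]$. Write $F_U$ for its distribution function. By (\ref{e:Psi}),
\[
\E\psi(U-y)=-y/R,\qquad|y|\le5 .
\]
We take $A_0=2/R$ and $a_0=1/(2R)$. It follows that
\begin{equation}\label{e:shift}
\text{if }\|g\|_\infty\le1\text{ and }|g|_\beta\le K,\text{ then the law }P\text{ of }U+g\text{ is in }\cP_\beta\text{ and }f_P=g .
\end{equation}
The next lemma produces rougher locations. Put $c_*=(-1)^{r+1}r!\,c_1/2\ne0$.

\begin{lemma}\label{l:realize}
Let $\kappa$ and $h$ be small enough in terms of $(\psi,\beta,d)$, and let $h^{1/\beta}\le\ell\le1$. Let $v_1,\ldots,v_J\in\R^d$ have $\ell_1$-norm at most $\varrho$. Let $\Theta_1,\ldots,\Theta_J$ be smooth functions on $\Omega\times\R$ that vanish for $|t|\ge2\varrho/h$ and satisfy
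\[
|\partial_x^\nu\partial_t^j\Theta_i(x,t)|\le\kappa\ell^{-|\nu|},\qquad|\nu|+j\le k+r+1 .
\]
Put $\theta_i=\partial_t^r\Theta_i$ and $W(x)=c_*h^{r+1}J^{-1}\sum_i\Theta_i(x,v_i\cdot x/h)$. Then there is $P\in\cP_\beta$ with
\begin{equation}\label{e:F}
F(x,y)=\frac1{2J}\sum_{i=1}^J\Big\{F_U(y-v_i\cdot x)+F_U(y+v_i\cdot x)+\frac hR\,\theta_i\Big(x,\frac{y+v_i\cdot x-t_1}h\Big)\Big\}
\end{equation}
and $|f_P-W|\le2|c_*|\kappa|W|$ on $\Omega$.
\end{lemma}

\begin{proof}
Choose $i$ uniformly and toss a fair coin, independently of each other and of $U$. On heads, put $\xi(x)=U+v_i\cdot x$. On tails, put $\xi(x)=t_1-v_i\cdot x+h\zeta(x)$, where $\zeta(x)$ is the solution of
\[
\zeta+\theta_i(x,\zeta)=(U-t_1)/h .
\]
The left side has $\zeta$-derivative at least $1/2$, so the solution is unique. In the variables $(x/\ell,\zeta)$, its derivatives of orders $1$ to $k+1$ are bounded. Implicit differentiation gives $|\partial^\nu\zeta|\le C\ell^{-|\nu|}$ for $1\le|\nu|\le k+1$. Since $h\le\ell^\beta$, the derivatives of $h\zeta$ of orders $1$ to $k$ are bounded. Those of order $k$ have increments at most
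\[
Ch\min\big(\ell^{-k},\ \ell^{-k-1}|x-x'|\big)\le C|x-x'|^{\beta-k}.
\]
This proves (B2) with a constant $K_0$ that depends only on $(\beta,d)$.

On tails, $\xi(x)\le y$ holds exactly when
\[
U\le y+v_i\cdot x+h\,\theta_i\big(x,(y+v_i\cdot x-t_1)/h\big).
\]
If the last term is nonzero, then $|y+v_i\cdot x|\le T+2$. As $F_U$ is linear on $[-T-5,T+5]$, we obtain (\ref{e:F}). The resulting density is at most $2/R$ everywhere and at least $1/(2R)$ for $|y|\le T+3$. So (B3) holds, and $\Psi$ decreases in $y$ at rate at least $1/(2R)$ on $[-3,3]$.

By (B1), $\int\varphi^{(r)}d\psi=(-1)^rr!\sum_bc_b\varphi(t_b)$ for every smooth $\varphi$ with compact support. Apply this to $\varphi(t)=\Theta_i(x,(y+t+v_i\cdot x-t_1)/h)$. If $|y|\le\varrho$, only the knot $t_1$ contributes. Hence (\ref{e:Psi}) and (\ref{e:F}) give
\[
R\,\Psi(x,y)=-y+\frac{c_*h^{r+1}}J\sum_i\Theta_i\Big(x,\frac{y+v_i\cdot x}h\Big),\qquad|y|\le\varrho .
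\]
For small $h$ the right side changes sign on $[-\varrho,\varrho]$, which proves (B4). At the root, the mean value theorem gives $|f_P-W|\le|c_*|h^r\kappa|f_P|$. If $|c_*|\kappa\le1/2$, then $|f_P|\le2|W|$, and the last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(ii)--(iv)}

We use the near orthogonality of ridge functions with vanishing moments, an idea that also underlies the lower bounds in \cite{SX}. Let $\chi_0\ne0$ be smooth and supported in $(-1/2,1/2)$, and let $\chi=\chi_0^{(d)}$. For $\lambda\ge8$ and $D\ge1$, define the set of directions
\[
\mathcal D=\{1\}\times\big([0,1]\cap(D/\lambda)\Z\big)^{d-1}.
\]

\begin{lemma}\label{l:riesz}
Let $\phi$ be smooth, compactly supported and equal to one on $[-1/4,1/4]^d$. If $D$ is large enough, then for all $\lambda\ge8$ and all real arrays $z$,
\[
\int_{\R^d}\Big\{\phi(x)\sum_{\omega\in\mathcal D}\sum_{|i|\le\lambda/16}z_{\omega,i}\,\chi(\lambda\omega\cdot x-i)\Big\}^2dx\asymp\lambda^{-1}\sum_{\omega,i}z_{\omega,i}^2 .
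\]
The constants and the required size of $D$ depend only on $(\phi,\chi_0,d)$.
\end{lemma}

\begin{proof}
Let $g_\omega(x)$ be the inner sum, let $g_\omega^0(x)$ be the same sum with $\chi_0$ in place of $\chi$, and let $Z_\omega=(\sum_iz_{\omega,i}^2)^{1/2}$. The terms of each sum have disjoint supports. Integrating first in $x_1$ shows that $g_\omega$ and $g_\omega^0$ have squared $L_2$-norm at most $CZ_\omega^2/\lambda$ on the support of $\phi$. If $|x_2|,\ldots,|x_d|\le1/(8d)$, then $g_\omega(x)\neq0$ forces $|x_1|\le1/4$, so that $\phi(x)=1$. Therefore $\int\phi^2g_\omega^2\asymp Z_\omega^2/\lambda$.

For $\omega\ne\omega'$, choose a coordinate $j\ge2$ with $|\omega_j-\omega_j'|=|\omega-\omega'|$. Let $\partial$ be the derivative along $e_j-\omega_je_1$. Then $\partial g_\omega=0$ and $\partial^dg^0_{\omega'}=\{\lambda(\omega_j'-\omega_j)\}^dg_{\omega'}$. Integrating by parts $d$ times and using the Cauchy--Schwarz inequality, we get
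\[
\Big|\int\phi^2g_\omega g_{\omega'}\Big|\le C\big(\lambda|\omega-\omega'|\big)^{-d}\,\frac{Z_\omega Z_{\omega'}}\lambda .
\]
The directions lie in a lattice of dimension $d-1$, so $\sum_{\omega'\ne\omega}(\lambda|\omega-\omega'|)^{-d}\le CD^{-d}$. The off-diagonal terms thus sum to at most $CD^{-d}\sum_\omega Z_\omega^2/\lambda$. For large $D$ this is at most half of the diagonal sum.
\end{proof}

\begin{lemma}\label{l:pack}
For every large $M$, the set $\cM_\beta$ contains at least $2^M$ functions with pairwise $L_2$-distances at least $cM^{-\gamma/d}$. For fields with affine paths, the same holds with $r+(d+1)/2$ in place of $\gamma$.
\end{lemma}

\begin{proof}
By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}, for $M\ge8$ there are at least $2^{M/8}$ vectors in $\{-1,1\}^M$ with pairwise Hamming distances at least $M/8$. We attach a location function to each of them. It suffices to treat each $\gamma_i$ separately, along a sequence of values of $M$ with bounded ratios.

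Let $\ell=1/m$ for a large integer $m$, and divide $\Omega$ into cubes $Q$ of side $\ell$ with centers $x_Q$. Fix $\phi$ as in Lemma \ref{l:riesz}, with $0\le\phi\le1$ and support in $(-1/2,1/2)^d$. Put $\phi_Q(x)=\phi((x-x_Q)/\ell)$. For $\gamma_1$, apply (\ref{e:shift}) to $g=c\ell^\beta\sum_Qz_Q\phi_Q$, with $M=m^d$ signs $z_Q$.

For $\gamma_2$ and $\gamma_3$, put $h=\ell^\beta$ and $\lambda=\varrho\ell/(dh)$. Since $\beta>1$, $\lambda$ tends to infinity with $m$. Choose $J$ directions from $\mathcal D$. For each of them put $v_\omega=\varrho\omega/d$ and
\[
\Theta_\omega(x,t)=\kappa_1\sum_Q\phi_Q(x)\sum_{|i|\le\lambda/16}z_{Q,\omega,i}\,\chi\big(t-v_\omega\cdot x_Q/h-i\big).
\]
There are $M\asymp J\lambda\ell^{-d}$ signs $z_{Q,\omega,i}$. The terms of $\Theta_\omega$ have disjoint supports, contained in $|t|<2\varrho/h$. So Lemma \ref{l:realize} applies with $\kappa=C\kappa_1$ and gives functions $W_z$ and $f_z\in\cM_\beta$. The map $z\mapsto W_z$ is linear. Applying Lemma \ref{l:riesz} in each cube shows that, for real arrays $z$,
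\begin{equation}\label{e:W}
\|W_z\|_2\asymp\kappa_1h^{r+1}J^{-1/2}\Big(M^{-1}\sum z_{Q,\omega,i}^2\Big)^{1/2},
\end{equation}
with constants that do not depend on $\kappa_1$. For two of the chosen sign vectors, it follows that
\[
\|f_z-f_{z'}\|_2\ge\|W_{z-z'}\|_2-C\kappa_1\big(\|W_z\|_2+\|W_{z'}\|_2\big)\ge c\,h^{r+1}J^{-1/2},
\]
once $\kappa_1$ is fixed small enough.

With $J=1$ we have $M\asymp h^{-1-(d-1)/\beta}$, and the separation is of order $h^{r+1}\asymp M^{-\gamma_2/d}$. With $J=\#\mathcal D\asymp\lambda^{d-1}$ we have $M\asymp h^{-d}$, and the separation is of order $h^{r+1}\lambda^{-(d-1)/2}\asymp M^{-\gamma_3/d}$.

For affine paths, take $\ell=1$, let $h$ tend to zero freely, use all directions, and omit the factor $\phi_Q$. Then $\Theta_\omega$ does not depend on $x$, so $\zeta$ is constant in $x$ and all paths in Lemma \ref{l:realize} are affine. The estimate (\ref{e:W}) still holds: use Lemma \ref{l:riesz} with $\phi$ for the lower bound and with $\phi(\cdot/2)$ for the upper bound. Now $M\asymp h^{-d}$, and the separation is of order $h^{r+(d+1)/2}$.
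\end{proof}

Lemma \ref{l:pack} gives the lower bound in (iii). The upper bound follows from (i) and (\ref{e:cover}).

For (ii), take $M=\lceil C'sL\log s\rceil$, and let $5\epsilon=cM^{-\gamma/d}$ be the separation in Lemma \ref{l:pack}. Suppose that every $f_P$ is within $\epsilon$ of a network in $\cF(L,s)$. Then $\cF(L,s)$ contains $2^M$ functions at pairwise distances at least $3\epsilon$. By (\ref{e:cover}), $M\le Cs(L\log s+\log M)$, which is false if $C'$ is large enough. This proves (ii). The affine case of Lemma \ref{l:pack} gives (iv) in the same way. \qed

\subsection{Proof of Theorem \ref{t:linear}}

The range of $\mathcal I_m$ has dimension $m^d$. So the upper bound follows from Lemma \ref{l:reg} and (\ref{e:interp}).

For the lower bound, let $\dim V\le s$, and choose $m$ with $2s\le m^d\le Cs$. The functions $\varphi_{\mathbf j}(x)=\sqrt2\sin(2\pi\mathbf j\cdot x)$, $\mathbf j\in\{1,\ldots,m\}^d$, are orthonormal. The squared norms of their projections onto $V$ sum to at most $s$. Hence some $\varphi_{\mathbf j}$ has distance at least $1/\sqrt2$ from $V$. Applying (\ref{e:shift}) to $cm^{-\beta}\varphi_{\mathbf j}$ gives the lower bound $cm^{-\beta}$.

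Next, fix a smooth function $\vartheta$ supported in $(-\varrho,\varrho)$ with $\vartheta(0)=1$. For $v$ of $\ell_1$-norm at most $\varrho$, define
\begin{equation}\label{e:wave}
\Theta^{v}(x,t)=\kappa_1\sin(2\pi t)\,\vartheta(ht-v\cdot x).
\end{equation}
This function satisfies the conditions of Lemma \ref{l:realize} with $\ell=1$ and $\kappa=C\kappa_1$. Take $J=1$, $h=\varrho/(dm)$ and $v=h\mathbf j$. Then $W=c_*\kappa_1h^{r+1}\varphi_{\mathbf j}/\sqrt2$. For small $\kappa_1$ we have $\|f_P-W\|_2\le\|W\|_2/2$, so $f_P$ has distance at least $cm^{-r-1}$ from $V$. \qed

\subsection{Proof of Theorem \ref{t:rate}}

\emph{Upper bounds.} For (i), let $\mu$ be the uniform measure on the design and put $Y_i(X_j)=Y_{ij}$. For (ii), let $\mu$ be Lebesgue measure and put $Y_i=\mathcal I_m\xi_i$. Define
\[
\mathcal R_x(y)=\frac1n\sum_i\rho(Y_i(x)-y),\qquad Z(x)=\sup_y\Big|\frac1n\sum_i\psi(Y_i(x)-y)-\Psi(x,y)\Big|.
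\]
In case (i), (\ref{e:Psi}) and the Dvoretzky--Kiefer--Wolfowitz inequality give $\E Z(x)^2\le C/n$. In case (ii), (\ref{e:interp}) gives $|Y_i-\xi_i|\le Cm^{-\beta}$. Since $\psi$ is monotone and $\Psi$ is Lipschitz in $y$, the same inequality gives $\E Z(x)^2\le C(n^{-1}+m^{-2\beta})$.

Let $|y|\le1$ and $e=y-f_P(x)$. Integrating (\ref{e:slope}) yields
\[
\frac a4e^2-\frac{Z(x)^2}a\le\mathcal R_x(y)-\mathcal R_x(f_P(x))\le Ae^2+\frac{Z(x)^2}{2A}.
\]
In both cases the estimator minimizes $\int\mathcal R_x(f(x))\,d\mu(x)$ over $\cF(L,s)$. Comparing it with the network from Theorem \ref{t:main}(i) shows that its squared $L_2(\mu)$-error is at most $C\Delta_s+C\int Z^2d\mu$. Taking expectations proves the two upper bounds.

\emph{Lower bound.} It suffices to obtain each of the three terms separately. The last term is Theorem \ref{t:main}(ii). For the middle term, the fields $U$ and $U+cm^{-\beta}\sin(2\pi mx_1)$ produce the same data, and by (\ref{e:shift}) their locations are at distance of order $m^{-\beta}$.

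For the first term, consider the constant field whose value is drawn from the law of $U$ with probability $1-\delta$, and uniformly from $[T+4,T+5]$ with probability $\delta$. For $|y|\le3$ we have $\Psi(x,y)=-(1-\delta)y/R+\delta\tau$. So for small $\delta$ the law is in $\cP_\beta$ and has location $\delta\tau R/(1-\delta)$. Its $\chi^2$-divergence from the law of $U$ is at most $R\delta^2$. Le Cam's two-point bound \cite[Theorem 2.2]{Tsy} with $\delta=cn^{-1/2}$ gives the term $c/n$. \qed

\subsection{Proof of Theorem \ref{t:pool}}

If the marginals agree on the grid, then $\mathcal I_m(f_P-f_{P'})=0$. Lemma \ref{l:reg} and (\ref{e:interp}) give the upper bound.

The two fields used for the middle term above give the lower bound $cm^{-\beta}$. For the bound $cm^{-r-1}$, apply Lemma \ref{l:realize} with $\ell=1$, $h=\varrho/m$, $J=2$, $v_1=0$ and $v_2=\varrho e_1$. In the notation of (\ref{e:wave}), take $\Theta_i=(-1)^i\Theta^{v_i}$. With $z=(y-t_1)/h$, the two $\theta$-terms in (\ref{e:F}) sum to a constant multiple of
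\[
\kappa_1\,\partial_z^r\Big[\big\{\sin(2\pi z+2\pi mx_1)-\sin(2\pi z)\big\}\vartheta(hz)\Big].
\]
This vanishes for all $y$ whenever $mx_1$ is an integer. So $P$ has the same grid marginals as the law $P'$ obtained with $\kappa_1=0$, for which $f_{P'}=0$. For $P$ we have $W=\frac12c_*\kappa_1h^{r+1}\sin(2\pi mx_1)$. For small fixed $\kappa_1>0$, it follows that $\|f_P-f_{P'}\|_2\ge\|W\|_2/2\ge cm^{-r-1}$. \qed

\end{document}
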